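# The Complexity of Total Completion Time on a Bounded Batch Machine: A History-Dependent Selection Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch machine serves up to $m$ jobs at once, and a batch lasts as long as its slowest job. The model describes semiconductor burn-in as well as the synchronous rounds of federated learning (FL). A basic problem is to group and order $n$ jobs so as to minimize the sum of their completion times. Whether this problem is polynomially solvable or NP-hard has been open since the 1990s. We show that, under the Exponential Time Hypothesis (ETH), it is neither. We give an exact algorithm that uses $n^{O(\min\{\log m,\ \log n/\log\log n\})}$ arithmetic operations, and we prove that ETH excludes the exponent $o(\log n/\log\log n)$. Both results come from pricing a batch by a straggler term and an additive term whose coefficients depend on the earlier selections.

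**Index Terms.** Batch scheduling, client selection, total completion time, quasi-polynomial algorithms, Exponential Time Hypothesis.

## I. Introduction

Many systems serve their users in groups and release a group only when its slowest member is done. An FL server with $m$ channels waits for the last selected client. A burn-in oven with $m$ slots runs until the longest test ends. In scheduling theory such a system is called a bounded parallel-batch machine.

We consider $n$ jobs with known processing times, each to be served once, and minimize their total completion time. In FL terms, this minimizes the average time until a client's update enters the global model. The standard notation for the problem is $1\mid p\text{-batch},\,b<n\mid\sum C_j$, where the capacity $b$ is our $m$ and is part of the input.

The difficulty comes from batches that are not full. It can pay to leave a short batch partly empty and postpone it behind longer, full ones. Decisions about jobs of very different lengths then interact. This paper determines how much interaction is possible.

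### A. Existing Methods for Batch Scheduling

Chandru, Lee and Uzsoy [2], [3] studied the problem in 1993 and established its basic structure. Brucker et al. [4] gave an $O(n^{m(m-1)})$ dynamic program and left the complexity for general $m$ open. Hochbaum and Landy [5] gave a 2-approximation, and an exact algorithm that is exponential in the number of distinct processing times. Cai et al. [6] gave a polynomial-time approximation scheme. To our knowledge, the fastest exact algorithms are those of Poon and Yu [7], with running times $n^{O(m)}$ and $n^{O(\sqrt n)}$, and no hardness result was known.

Our starting point is the round model in the work of Ben Ami, Cohen and Zhao [1] on bandit-based client selection. They value a set of $m$ clients by a straggler term plus an additive term that depends on the selection history. They observe that once a slow client is selected, the other channels can be filled with faster clients at no cost in latency. They also prune an exponential search graph while keeping a path to the optimum. They do not consider completion times. Our treatment of batches and our restricted state graph resemble these ideas.

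### B. Main Contributions

- **A history-dependent formulation.** We show that an optimal schedule keeps at most $\lceil\log_2m\rceil$ postponed batches waiting at once. It can keep many waiting on only a few occasions.
- **Algorithm development.** We give an exact algorithm with running time $n^{O(\min\{\log m,\ \log n/\log\log n\})}$. This reduces both exponents of [7] exponentially.
- **A matching lower bound.** Under ETH, the exponent $\log n/\log\log n$ is optimal up to a constant factor. A polynomial algorithm is already excluded by the weaker assumption $\mathrm{FPT}\ne\mathrm{W[1]}$.

## II. System Model

The input lists $n$ jobs with positive rational *sizes* $p_1\le\dots\le p_n$, written in binary, and a capacity $2\le m\le n$. A schedule partitions the jobs into batches of at most $m$ jobs and runs the batches one after another from time $0$.

A batch $B$ has a *count* $k(B)$, a *length* $\ell(B)$ equal to its largest size, and a *ratio* $r(B)=\ell(B)/k(B)$. It is *full* if $k(B)=m$ and *partial* otherwise. Let $C(B)$ be its completion time. Its *weight* $N(B)$ is the number of jobs in $B$ and in later batches. The cost to be minimized is
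$$Z=\sum_Bk(B)C(B)=\sum_BN(B)\ell(B).\tag{1}$$

We use two standard facts.

**Ordering** (Smith [8]). For a fixed partition, the optimal orders are exactly those of nondecreasing ratio. In such an order,
$$Z=\sum_Bk(B)\ell(B)+\sum_{\{B,B'\}}\min\{k(B)\ell(B'),\,k(B')\ell(B)\}.\tag{2}$$

**Refilling** (cf. [2], [4]). Consider a list of slots $(k_j,\ell_j)$ with $k_j\le m$ and $\sum_jk_j=n$. Define its *carry* by
$$c(\theta)=|\{i:p_i\le\theta\}|-\sum_{j:\,\ell_j\le\theta}k_j.$$
Suppose that $c\ge0$ everywhere. Fill the slots in order of increasing $\ell_j$, taking the jobs in index order. Then no batch is longer than its slot.

For an actual schedule, $c(\theta)$ counts the jobs of size at most $\theta$ that lie in batches longer than $\theta$, so it is nonnegative. Refilling therefore gives an optimal schedule that is *consecutive*: every batch is an interval of job indices. In a consecutive schedule, the jobs counted by $c(\theta)$ share one batch with a larger job, so $c(\theta)<m$.

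## III. A History-Dependent Formulation of the Problem

### A. Trading Off the Straggler Against the Number of Jobs Served

Suppose a batch $B$ is inserted at time $t$, ahead of $A$ other jobs. The cost increases by
$$(A+k(B))\max_{j\in B}p_j+t\,k(B).$$
As in the reward of [1], there is a straggler term and an additive term, and the coefficients are set by the history.

This has two consequences. First, the spare seats of a slow batch can take faster jobs without lengthening it, which strongly restricts the partial batches of an optimal schedule. Second, the coefficient of the straggler term records how many jobs were served earlier, so it can pass information between distant parts of the instance. The first consequence gives the algorithm and the second gives the lower bound.

### B. The Structure of Partial Batches

**Lemma 1.** In an optimal schedule, let $B$ and $B'$ be partial batches, with $B$ first. Write $k,\ell,r$ and $k',\ell',r'$ for their parameters. Let $A$ and $A'$ be the numbers of jobs completed after $B$ and after $B'$. Then:

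(a) $\ell<\ell'$.

(b) $\ell'\ge r\cdot\min\{m,k+k'\}$.

(c) If $k+k'\le m$, then $r/r'\le(A-A')/A$.

(d) If $k+k'\le m$ and $A'\ge n/2$, then $\ell'\ge2\ell$.

Part (a) is known [4]. Appendix A proves all four parts.

## IV. The Proposed Few-Interval Selection Algorithm

### A. Description of the Algorithm

Number the positions in the completion order by $1,\dots,n$. A batch of a consecutive schedule matches an interval of jobs with an interval of positions. By (1), these two intervals determine its contribution to the cost. The batches can therefore be selected in any order, not necessarily the order in which they run.

The algorithm keeps only those selection histories that can be described by few intervals. A related width measure for two linear orders was used by Ahal and Rabinovich [9] in permutation pattern matching.

**Algorithm 1: Few-Interval Selection (FIS), with parameter $\omega$**

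1. Create a state $(X,Y)$ for all $X,Y\subseteq[n]$ that have equal cardinality and are each a union of at most $\omega$ intervals.
2. For each state, consider every $1\le k\le m$, every job interval $I=\{j-k+1,\dots,j\}$ disjoint from $X$, and every position interval $I'=\{y,\dots,y+k-1\}$ disjoint from $Y$. If $(X\cup I,Y\cup I')$ is a state, add an arc to it of cost $(n-y+1)p_j$.
3. Find a cheapest path from $(\emptyset,\emptyset)$ to $([n],[n])$. Run its batches in the order of their positions.

### B. Performance Analysis

**Theorem 1.** For every integer $d\ge1$, FIS returns an optimal schedule when
$$\omega=\min\Big\{\lceil\log_2m\rceil+1,\ \ 2d+1+\Big\lfloor\frac{(1+\ln n)\,m^{1/d}}{d}\Big\rfloor\Big\}.$$
Consequently, the problem can be solved with $n^{O(\min\{\log m,\ \log n/\log\log n\})}$ arithmetic operations on numbers of polynomial length.

Appendix B gives the proof.

## V. A Matching Lower Bound

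**Theorem 2.** Under ETH, no algorithm solves all instances of encoding length $L$ in time $L^{o(\log L/\log\log L)}$. This holds even for instances with $L=n^{O(1)}$. Moreover, a polynomial-time algorithm would imply $\mathrm{FPT}=\mathrm{W[1]}$.

Appendix C gives the proof. It stores variables in the numbers of jobs that are carried from one size range into the next. A postponed partial batch makes such a number appear in the weight of a much longer batch, which lets us copy the variable. Small changes to the sizes then impose constraints between neighboring variables.

**Corollary 1.** Under ETH, the decision version of the problem is neither in P nor NP-hard.

The first claim follows from Theorem 2. For the second, NP-hardness together with Theorem 1 would put 3-SAT in quasi-polynomial time.

## VI. Conclusion

Under ETH, minimizing total completion time on a bounded batch machine has complexity $n^{\Theta(\log n/\log\log n)}$. This explains why neither a polynomial algorithm nor an NP-hardness proof had been found. The lower bound also applies to the weighted problem, although our algorithm does not. We leave open the case of sizes written in unary.

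## Appendix A: Proof of Lemma 1

(a) If $\ell\ge\ell'$, move a job from $B'$ to $B$. That job finishes earlier and no job finishes later.

(b) Put $u=\min\{m,k+k'\}$ and $\delta=u-k'\in[1,k]$. Suppose that $\ell'/u<\ell/k$. Move $\delta$ jobs from $B$ to $B'$, continue to charge $B$ the length $\ell$, and evaluate (2).

Consider a third batch with length $\ell''$ and ratio $r''$. Its pair term with $B$ is $\ell''\min\{k,\ell/r''\}$. This falls by $\ell''$ times the measure of
$$\{s\in[0,\delta]:k-s\le\ell/r''\}.$$
Its pair term with $B'$ rises by $\ell''$ times the measure of
$$\{s\in[0,\delta]:u-s\le\ell'/r''\}.$$
The second set is contained in the first, because $k-s\le(k/u)(u-s)$ and $(k/u)\ell'<\ell$. So these terms do not increase in total.

The terms involving only $B$ and $B'$ go from $k\ell+k'(\ell+\ell')$ to at most $u\ell'+(k-\delta)(\ell+\ell')$. The difference is $k\ell'-u\ell<0$, contradicting optimality.

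(c) Move all jobs of $B$ into $B'$ and delete $B$. The $A$ later jobs gain $\ell$ each. The $k$ moved jobs lose at most $C(B')-C(B)$ each. Every batch up to $B'$ has ratio at most $r'$, so $C(B')-C(B)\le r'(A-A')$. Optimality gives $A\ell\le kr'(A-A')$.

(d) Run the merged batch in the position of $B$ instead. The last $A'$ jobs gain $\ell$ each, and every other job loses at most $\ell'-\ell$. Hence $A'\ell\le(n-A')(\ell'-\ell)$, which gives the claim. ∎

## Appendix B: Proof of Theorem 1

Every path from $(\emptyset,\emptyset)$ to $([n],[n])$ describes a schedule, and by (1) it has that schedule's cost. We must show that some optimal schedule is described by a path.

Take an optimal consecutive partition and number its batches in job order. Run them by nondecreasing ratio, breaking ties by number. Give batch $B_i$ an *opening mark* $(\ell(B_i),i)$ and a *closing mark* $(m\,r(B_i),i)$. For a full batch these are one and the same mark. Place all marks on a line in lexicographic order.

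The opening marks appear in job order, and the closing marks appear in running order. By Lemma 1(a), partial batches are *not nested*: one that opens earlier also closes earlier.

Let $\mathcal M$ be a set of marks that forms at most $u$ runs on the line. Suppose at most $v$ partial batches have exactly one mark in $\mathcal M$. Then the batches with all their marks in $\mathcal M$ occupy at most $u+v$ intervals of jobs and at most $u+v$ intervals of positions.

It therefore suffices to grow $\mathcal M$ from the empty set to the whole line while keeping $u+v\le\omega$. Each step may add one mark, or both marks of one batch.

**Step 1: The bound in terms of $m$.** A partial batch *covers* a gap between adjacent marks if it opens before the gap and closes after it. The batches covering a gap are consecutive among the partial batches. Index them by $1,\dots,e$. Their marks give $\ell_j<mr_i$ for all $i\le j$.

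Lemma 1(b) then implies $k_j+k_{j+1}<m$ and
$$\frac{r_{j+1}}{r_j}\ge\frac{k_j+k_{j+1}}{k_{j+1}}\ge2\sqrt{k_j/k_{j+1}}.$$
Multiplying these inequalities gives
$$2^{e-1}\sqrt{k_1/k_e}\le r_e/r_1<m/k_e.$$
Thus $2^{e-1}<m$, so $e\le\lceil\log_2m\rceil$. Adding the marks from left to right gives $u+v\le\lceil\log_2m\rceil+1$.

**Step 2: Deep gaps are rare.** Call a gap *deep* if more than $d$ batches cover it. Take $d+1$ consecutive batches covering a deep gap. Their ratios span a factor of at most $m$. Lemma 1(c) and the AM–GM inequality give
$$\sum_{j=1}^d\frac{A_j-A_{j+1}}{A_j}\ge\sum_{j=1}^d\frac{r_j}{r_{j+1}}\ge d\,m^{-1/d}.$$
Each term on the left is at most $\sum_{A_{j+1}<t\le A_j}1/t$. Over the whole schedule, such terms therefore sum to at most $1+\ln n$. Hence a family of deep gaps, no two of which are covered by a common batch, has at most
$$J=\lfloor(1+\ln n)m^{1/d}/d\rfloor$$
members.

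**Step 3: Sweeping the deep parts.** Cut the line at every gap that is not deep, and treat the resulting pieces from left to right. Split a piece greedily into *rows*. Each row is a maximal run that does not contain both marks of a partial batch. This is the usual leveling of a queue layout [10].

For each row except the last, some batch opens in that row and closes at the first mark of the next row. A batch covering the gaps at both ends of an interior row would have that batch nested inside it. So no batch covers two gaps between rows. Those gaps are deep, and Step 2 shows that there are at most $J+1$ rows.

Call a partial batch *internal* if both its marks lie in the piece. An internal batch joins two adjacent rows.

We maintain $\mathcal M$ as the earlier pieces together with a prefix of each row. The two marks of an internal batch are always added together. Look at the first missing mark of each unfinished row. If one of these does not belong to an internal batch, add it.

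Otherwise, the first unfinished row shows an opening mark. Whenever a row shows an opening mark, the next row exists and is unfinished. So some row shows an opening mark while the next row shows a closing mark. Since partial batches are not nested, these two marks belong to the same batch. Add both.

Throughout, $u\le J+1$. A partial batch with exactly one mark in $\mathcal M$ covers one of the two end gaps of the piece, so $v\le2d$. This proves the second bound on $\omega$.

**Step 4: Running time.** The graph is acyclic. It has at most $(n+1)^{4\omega}$ states, each with at most $n^3$ outgoing arcs. For $n\ge16$, take $d=\lceil2\ln n/\ln\ln n\rceil$. Then $m^{1/d}\le\sqrt{\ln n}$, so $J=O(\sqrt{\ln n}\,\ln\ln n)$ and $\omega=O(\log n/\log\log n)$. ∎

## Appendix C: Proof of Theorem 2

We use two published results. Under ETH, 3-Coloring of $\nu$-vertex graphs has no $2^{o(\nu)}$-time algorithm [11]. Clique, parameterized by the clique size, is W[1]-complete [12].

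### 1) From a grid problem to a chain problem

The *grid problem* has a variable $z_v\in\{0,\dots,D\}$ for each $v\in[q]^2$, where $q,D\ge2$. Each edge of the grid has an arbitrary binary constraint. The question is whether all constraints can be satisfied.

Both source problems reduce to it by the grid-tiling encoding of Marx [13]. For 3-Coloring, split the vertices into $q$ groups of size at most $\lceil\nu/q\rceil$. Let $z_{(i,j)}$ encode a coloring of group $i$ and a coloring of group $j$. Require the two colorings to be jointly proper, and equal if $i=j$. Require grid neighbors to agree on the coloring of their common index. Conditions on one variable are included in the constraint of an incident edge. Here $\log D=O(\nu/q+1)$. For $q$-Clique, use pairs of vertices in the same way.

The *chain problem* has *cells* $1,\dots,G-1$ with values $a_i\in\{0,\dots,D\}$, and an offset $h\ge2$. Put $a_i=0$ for $i\le0$ and for $i=G$. Each cell has a parent $\operatorname{par}(i)\in\{i-h,i-h+1\}$ and one of three types:

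- A *zero* cell must have value $0$.
- A *copy* cell must have the value of its parent.
- A *free* cell is unrestricted, and its parent is a zero cell.

Assignments obeying these rules are *admissible*. Some pairs of adjacent cells, neither of them a zero cell, have a cost $g_i(a_{i-1},a_i)$ with $|g_i|\le2D^3$. Each cost is *supermodular*: $g_i(a,a'+1)-g_i(a,a')$ is nondecreasing in $a$. The goal is to minimize $\sum_ig_i$ over admissible assignments.

**Lemma 2.** A grid problem can be turned into a chain problem with $h=O(q)$ and $G=O(q^2)$ whose optimum is the least number of violated grid constraints.

*Proof.* Let $h=3q+3$ and $G=(8q+4)h$. Write $(x,y)$ for cell $xh+y$. Its possible parents are $(x-1,y)$ and $(x-1,y+1)$.

For $v=(i,j)$, put $R=4(i+j)$ and $S=3(q+1-j)$. Represent $z_v$ by the track
$$(R-3,S+2),\ (R-2,S+1),\ (R-1,S+1),\ (R,S),\ (R+1,S),\ (R+2,S),\ (R+3,S).$$
The first cell is free, and each later cell copies its predecessor. Add two free *helper* cells, $(R+1,S+1)$ and $(R+3,S-1)$. All other cells are zero cells. Free and zero cells $(x,y)$ have parent $(x-1,y)$.

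The nine cells of $v$ lie in nine different classes $(x\bmod4,\ y\bmod3)$, and $(R,S)$ determines $v$. So all these cells are distinct. The parents of the free cells lie in the three unused classes $(0,2)$, $(0,1)$ and $(2,2)$, so they are zero cells.

The tracks of $v$ and $(i+1,j)$ are adjacent in row $R+3$ and separated by a helper in row $R+1$. The tracks of $v$ and $(i,j+1)$ are adjacent in row $R+1$ and separated by a helper in row $R+3$.

For each grid edge, let $z,z'$ be the values of its tracks and $y$ the value of its helper. Put the costs
$$\mathbf 1[\text{constraint violated}]+2zz',\qquad2D(z+y-D)^2,\qquad2(y-D)z'$$
on the three corresponding pairs of cells. Each is supermodular and bounded by $2D^3$ in absolute value. With $e=z+y-D$, their sum is the indicator plus $2De^2+2ez'$. The latter is nonnegative for integer $e$, and it vanishes at $y=D-z$. ∎

### 2) The skeleton instance

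Set
$$T=2(G+h)+1,\quad\mu=5T,\quad\kappa=1600\,TD^8,\quad m=\tfrac34\kappa\mu^{2h},\quad s_i=\mu^{2i}.$$
Note that $m\ge4G\kappa\mu^2$. The *skeleton* has three kinds of jobs.

- **Bodies.** For $t=1,\dots,T$, there are $Dm$ jobs of size $\mu^t$. For $i=1,\dots,G$, the body of size $s_i$ has $\kappa$ additional jobs.
- **Heads.** Each cell $i$ has a head of $m$ jobs. It has $m-D$ jobs of size $\alpha_i(D)$ and one job of each size $\alpha_i(D-1),\dots,\alpha_i(0)$.
- **Tail.** There are $2TDm$ jobs of size $m\mu^{T+1}$.

Thus $n\le4TDm$, and the tail contains at least half of the jobs.

Put $\alpha_i(0)=\frac58s_{i+1}$ if $\operatorname{par}(i)=i-h$, and $\alpha_i(0)=\frac78s_{i+1}$ otherwise. The other head sizes are chosen in part 4. They will satisfy
$$0\le\alpha_i(a-1)-\alpha_i(a)\le s_{i+1}/\kappa.\tag{3}$$

A batch *ends in* a head if its largest job belongs to that head. A consecutive schedule in ratio order is *regular* if its batches are exactly the following:

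- $D$ full batches of each body length, and $2TD$ full batches of the tail length;
- one full batch ending in each head;
- for $i=1,\dots,G$, a partial batch $P_i$ of length $s_i$ and count $\kappa+a_{i-1}-a_i$, where $a_1,\dots,a_{G-1}\in\{0,\dots,D\}$.

In a regular schedule $c(s_i)=a_i$, so the batch ending in head $i$ has length $\alpha_i(a_i)$. Every vector $a$ occurs. For each $a$, the batch $P_i$ can take any of the $D+1$ places in job order among the batches of length $s_i$.

### 3) Optimal schedules of the skeleton are regular

The next lemma is a version of the full-batch property in [3].

**Lemma 3.** In an optimal consecutive schedule, suppose that at least $Fm$ jobs of size at most $\theta$ lie in batches of length at least $\theta$. Then at least $F$ full batches have length $\theta$.

*Proof.* By Lemma 1(a), at most one partial batch $B$ has length $\theta$. Let $k$ be its count, or $0$ if there is none. If the claim fails, then $k+c(\theta)\ge m$. Both terms are below $m$, so both are positive.

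Let $B'$ be the longer batch holding the carried jobs. Repack $B\cup B'$ as a full batch of length at most $\theta$ and a second batch of length $\ell(B')$. Put the full batch in the earlier of the two positions. If $B$ was first, more jobs now finish in the earlier position. If $B'$ was first, the earlier position is shorter and holds no fewer jobs. In both cases no position finishes later, so the cost strictly falls. ∎

**Lemma 4.** Assuming (3), every optimal consecutive schedule of the skeleton is regular.

*Proof.* Lemma 3 supplies the full batches of the bodies and the tail. Every batch shorter than the tail has ratio at most $\mu^T$, so it precedes the full tail batches. It is therefore followed by at least $n/2$ jobs.

*Step 1: A full batch ends in every head.* Suppose head $i$ is the first for which this fails. By Lemma 3 with $\theta=\alpha_i(D)$, the carry just below the head is less than $D$.

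The full batches already found below this head have seats for all but $i\kappa<m$ of the smaller jobs. So all other batches below the head are partial. Those shorter than $s_i$ hold at most $(i-1)\kappa$ jobs, because the carry is nonnegative. Since $D<\kappa$, some partial batch has its length in $[s_i,\alpha_i(D))$. Its ratio is at least
$$s_i/(G\kappa)\ge4s_{i+1}/m.$$
By Lemma 1(a), every longer partial batch has at least this ratio. In particular, partial batches with length in $[\alpha_i(D),s_{i+1}]$ hold at most $m/4$ jobs.

Some batch ends in head $i$, since the carry is always below $m$. All such batches are partial, and by Lemma 1(d) there is only one. Call it $B$. The next batch $B'$ in job order holds at least $3m/4$ head jobs and has length $s_{i+1}$. Hence $B'$ is full and runs before $B$.

Put the whole head in the position of $B'$, and the other jobs of $B\cup B'$ in the position of $B$. All counts are unchanged, and $N(B')\ge N(B)+m$. The cost changes by at most
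$$N(B)(s_{i+1}-\ell(B))-N(B')(s_{i+1}-\alpha_i(0))\le\frac{nDs_{i+1}}{\kappa}-\frac{ms_{i+1}}8<0.$$
This is a contradiction.

The full batches now account for all but $G\kappa<m$ jobs, so the remaining batches are partial. Define
$$\bar c(\theta)=\kappa\,|\{1\le i\le G:s_i\le\theta\}|-\sum_{B\text{ partial},\ \ell(B)\le\theta}k(B).$$
Then $c=\bar c$ outside the ranges $[\alpha_i(D),\alpha_i(0))$, and $c\ge\bar c-D$ inside them.

In Steps 2–4, let $B'$ be the shortest partial batch longer than $s_i$, with count $k'$ and length $\ell'$. It exists whenever $\bar c(s_i)>0$. The function $\bar c$ is nondecreasing on $[s_i,\ell')$. All modifications below are feasible by refilling.

*Step 2: Every partial batch has a length $s_i$ with $i\le G$, or ends in a head.* None is shorter than $s_1$, since $c\ge0$. Suppose $i=G$, or $\ell'<\alpha_i(D)$. Then $c$ is constant on $[s_i,\ell')$. Its value there is at least $k'$, because $c(\ell')\ge0$. So the slot of $B'$ can be shortened to $s_i$, a contradiction.

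*Step 3: A partial batch $P_i$ of length $s_i$ exists for each $i\le G$.* Otherwise $\bar c(s_i)\ge\kappa$. Then $B'$ exists, $\ell'>s_{i+1}/2$ by Step 2, and $c\ge3\kappa/4$ on $[s_i,\ell')$.

If $k'\le3\kappa/4$, shorten the slot of $B'$ to $s_i$. Otherwise, move $3\kappa/4$ seats from $B'$ to a new first batch of length $s_i$. The cost changes by at most $ns_i-\frac34\kappa\,C(B')$. Now
$$m\,r(B')>\frac{ms_{i+1}}{2G\kappa}>\mu^{2(i+h)+1},$$
so $B'$ follows the $D$ full batches of length $\mu^{2(i+h)+1}$. Therefore $\frac34\kappa\,C(B')\ge Dm\mu s_i>ns_i$. In both cases the cost falls, a contradiction.

*Step 4: $a_i:=\bar c(s_i)$ is at most $D$.* Otherwise $c\ge1$ on $[s_i,\ell')$. One seat can then be moved from $B'$ to $P_i$, which runs earlier by Lemma 1(a). This lowers the cost.

*Step 5: No partial batch ends in a head.* One ending in head $i$ would hold at most $a_i\le D$ jobs, so its ratio would exceed $s_{i+1}/(2D)$. The longer batch $P_{i+1}$ holds at least $\kappa-D$ jobs and so has a smaller ratio. This contradicts Lemma 1(a).

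Thus $P_1,\dots,P_G$ are the only partial batches. Their counts are $\kappa+a_{i-1}-a_i$, with $a_0=a_G=0$. ∎

### 4) Choosing the head sizes

In a regular schedule,
$$m\,r(P_l)=\frac{3\kappa}{4k(P_l)}\,s_{l+h}\in\big(\tfrac58s_{l+h},\ \tfrac{13}{16}s_{l+h}\big).$$
By (3), each head varies in size by less than $s_{i+1}/16$. So the running order does not depend on $a$, apart from exchanges of full batches of equal length.

Let *segment* $l$ consist of the batches after $P_l$, up to and including $P_{l+1}$. Segment $0$ starts at time $0$, and segment $G$ runs to the end. The batch of head $i$ lies in segment $\max\{0,\operatorname{par}(i)\}$.

The batches $P_1,\dots,P_l$ hold $l\kappa-a_l$ jobs. Hence each batch in segment $l$ has weight equal to its *nominal weight*, its weight when $a=0$, plus $a_l$.

Let $W_i$ be the nominal weight of the batch of head $i$. Let $L_i>0$ be the total length of the batches in segment $i$ that do not end in a head. Neither depends on the head sizes still to be chosen. By (1),
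$$Z=\text{const}+\sum_{i=1}^{G-1}\Big[L_ia_i+(W_i+a_{\operatorname{par}(i)})\,\alpha_i(a_i)\Big].\tag{4}$$

For $i=G-1,\dots,1$ in turn, make the following definitions. First set
$$U_i(a)=L_ia+\sum_{j:\operatorname{par}(j)=i}V_j(a),\qquad u_i(a)=U_i(a)-U_i(a-1).$$
Then set
$$\alpha_i(a-1)-\alpha_i(a)=\begin{cases}0&\text{for a zero cell},\\ u_i(a)/W_i&\text{for a free cell},\\ u_i(a)/(W_i+a-\frac12)&\text{for a copy cell}.\end{cases}$$
Finally set
$$V_i(x)=\min_{0\le a\le D}\big[U_i(a)+(W_i+x)\alpha_i(a)\big].$$

We check (3) by the same downward induction. The increments of $V_j$ lie in $(0,\alpha_j(0)]$. So $u_i(a)$ is positive and at most the total length of segment $i$ when $a=0$. That segment consists of $P_{i+1}$, the full batches of lengths $s_{i+h}$ and $\mu s_{i+h}$, and at most two head batches, of lengths $\frac78s_{i+h}$ and $\frac58s_{i+h+1}$. Its length is at most
$$Ds_{i+h+1}=\tfrac43Dm\,s_{i+1}/\kappa.$$
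Since $W_i\ge2TDm$, condition (3) holds.

Equation (4) can now be written as
$$Z=\text{const}+\sum_i\Big[U_i(a_i)+(W_i+a_{\operatorname{par}(i)})\alpha_i(a_i)-V_i(a_{\operatorname{par}(i)})\Big].$$
Every bracket is nonnegative. If the parent has value $x$, raising $a_i$ from $a-1$ to $a$ changes the bracket by
$$u_i(a),\qquad-\frac{x\,u_i(a)}{W_i},\qquad u_i(a)\,\frac{a-\frac12-x}{W_i+a-\frac12}$$
for a zero, free and copy cell, respectively.

So the bracket of a zero cell vanishes only at $a_i=0$. The bracket of a copy cell vanishes only at $a_i=x$. The bracket of a free cell vanishes identically when $x=0$.

Together with Lemma 4, this proves that **the optimal consecutive schedules of the skeleton are exactly the regular schedules with admissible $a$**. Denote their cost by $Z_0$. It can be computed by taking $a=0$.

### 5) Encoding the costs

We add $\varepsilon\sigma$ to the size of each job, where the shift $\sigma$ depends on the job. Shifts not specified below are zero.

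**Body shifts.** Fix a cost $g=g_i$, and write $a=a_{i-1}$ and $a'=a_i$. Number the jobs of size $s_i$ by $1,\dots,Dm+\kappa$. Let $w_1>\dots>w_D$ be the nominal weights of the full batches of this length, and $w_0$ the nominal weight of $P_i$. All these weights lie in $[n/2,n]$, and $w_j-w_0\ge m$ for $j\ge1$.

Suppose $f$ of these full batches precede $P_i$ in job order. With nominal weights, nondecreasing shifts contribute $\varepsilon E(f)$ to the cost, where
$$E(f)=\sum_{j=1}^fw_j\sigma(jm-a)+\sum_{j=f+1}^Dw_j\sigma(jm+\kappa-a')+w_0\sigma(fm+\kappa-a').$$

Put
$$\gamma=\frac{20D^3}n,\qquad H=\frac{\gamma(D+1)n}m,\qquad\xi_j(a)=\frac{g(a,D-j)-g(a,D-j+1)}{w_j}.$$
Then $|\xi_j|<\gamma/2$, and $\xi_j$ is nonincreasing by supermodularity. For $0\le a,a'\le D$, define
$$\begin{aligned}\sigma(jm+\kappa-a')&=jH-\gamma a'&&(0\le j\le D),\\ \sigma(jm-a)&=jH-\frac{w_0}{w_j}H-\gamma\big(D+\tfrac12-j\big)+\xi_j(a)&&(1\le j\le D).\end{aligned}$$

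For fixed $j$, each formula is nondecreasing in the job number. Since $\frac12\le w_0/w_j\le1-m/n$, we also have
$$(j-1)H\le\sigma(jm-a)\le jH-\gamma D.$$
So $\sigma$ extends to a nondecreasing function on the whole body, with $|\sigma|\le DH$.

Substitution gives
$$E(f)-E(f-1)=w_f\Big[\gamma\big(f+a'-D-\tfrac12\big)+\xi_f(a)\Big].$$
This is negative for $f\le D-a'$ and positive for larger $f$. The minimum is therefore at $f=D-a'$. The value $E(0)$ does not depend on $a$, and the terms $w_f\xi_f(a)$ telescope. Hence
$$\min_fE(f)=g_i(a,a')-g_i(a,D)+e_i(a')\tag{5}$$
for an explicit function $e_i$. It satisfies $|e_i|\le(D+1)nDH+4D^3\le2D^2nH$.

**Head shifts.** For each cell $i$ that is not a zero cell, give all head jobs of size $\alpha_i(a)$ the shift
$$\big[g_{i+1}(a,D)-e_i(a)\big]/W_i,$$
omitting terms whose cost is absent. This is well defined because $\alpha_i$ is strictly decreasing for such a cell. With nominal weights, these shifts cancel all the one-variable terms in (5).

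**Errors.** Every shift has absolute value at most $6D^2H\le180D^6/m<1$. At most $2GD$ batches of a regular schedule have shifted lengths. Actual and nominal weights differ by at most $D$. So using nominal weights causes a total error of at most
$$360\,\varepsilon GD^8/m<\varepsilon/4.$$

Let $Q$ be a common denominator of the skeleton's sizes, and put $\varepsilon=1/(3n^2Q)$. The shifted sizes are positive and remain sorted by index. The cost of any schedule changes by at most $\varepsilon n^2=1/(3Q)$, whereas distinct skeleton costs differ by at least $1/Q$.

An optimal consecutive schedule of the shifted instance is therefore optimal for the skeleton. So it is regular with admissible $a$. Its full batches run in order of nondecreasing shifted length, as the formula for $E$ assumes. Conversely, every admissible $a$ and every choice of the places $f$ gives a schedule. It follows that the shifted optimum $Z^*$ satisfies
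$$\Big|\frac{Z^*-Z_0}\varepsilon-\min_{a\text{ admissible}}\sum_ig_i(a_{i-1},a_i)\Big|<\frac14.$$
By Lemma 2, the grid problem is satisfiable if and only if $Z^*\le Z_0+\varepsilon/2$.

### 6) The size of the reduction

We have $n\le4TDm=D^9\,2^{O(q\log q)}$. By induction over the construction in part 4, we may take
$$Q=\prod_i\Big(W_i\prod_{a=1}^D(2W_i+2a-1)\Big),$$
which has $O(GD\log n)$ bits. All other numbers also have length polynomial in $n$. So the instance has length $n^{O(1)}$ and is constructed in time $n^{O(1)}$.

For 3-Coloring, take $q=\lceil\sqrt{\nu/\log\nu}\,\rceil$. Then $\log n=\Theta(\sqrt{\nu\log\nu})$, and so $(\log n)^2/\log\log n=\Theta(\nu)$. An algorithm with running time $L^{o(\log L/\log\log L)}$ would decide 3-Coloring in time $2^{o(\nu)}$, contradicting ETH.

For $q$-Clique on $\nu$ vertices, $D\le\nu^2$. A polynomial algorithm would decide it in time $2^{O(q\log q)}\nu^{O(1)}$, giving $\mathrm{FPT}=\mathrm{W[1]}$. ∎
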